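# Learning with Options: the Diameter Costs in Proportion to the Lost Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing primitive actions by options may lower the optimal gain by some $\varepsilon$ and raise the diameter from $D$ to some $H$. Known regret bounds charge for these two effects separately. We show that they enter the leading term only through their product. With $S$ states, $A$ actions and $O\ge A$ options, the minimax regret against the best policy over options is $\sqrt{(D+\varepsilon dH)SAT}$ for large $T$, up to logarithmic factors, where $d=\min\{S,1+\log_2(O/A)\}$. When the number of options is unrestricted, our upper and lower bounds match at every horizon. Options that preserve the gain therefore need not preserve the diameter. Options that preserve the diameter can still multiply the worst-case regret of every algorithm by $\sqrt S$.

## 1 Introduction

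Options (Sutton et al., 1999) let an agent commit to a policy for several steps, which can make learning faster or slower. Fruit and Lazaric (2017) gave the first regret analysis of this effect. They treat the options as the actions of a semi-Markov decision process (SMDP) with $S_{\mathcal O}$ states and diameter $D_{\mathcal O}$. Apart from holding-time terms and logarithms, their upper and lower bounds after $n$ decisions are $D_{\mathcal O}S_{\mathcal O}\sqrt{On}$ and $\sqrt{D_{\mathcal O}S_{\mathcal O}On}$. They conclude that options should preserve both the gain and the diameter, and they suggest that the underlying MDP may allow a sharper analysis. Fruit et al. (2017) removed the need to know the holding-time parameters, but kept the dependence on $D_{\mathcal O}$. Later analyses cover finite horizons (Drappo et al., 2024), deterministic environments (Li et al., 2024) and Q-learning (Saha et al., 2026). Without options, the lower bound $\sqrt{DSAT}$ of Jaksch et al. (2010) has been attained (Zhang and Ji, 2019; Boone and Zhang, 2024), most recently through a variance-dependent bound (Zamir et al., 2026). At the level of options, these worst-case rates still involve a bias span that can be as large as $D_{\mathcal O}$.

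In this paper we determine how much a set of options can add to the regret, given the gain it loses, the diameter it induces and its size. To our knowledge, no earlier bound identifies how these quantities interact. We introduce an optimistic algorithm (Sect. 3), bound its regret, and prove a matching lower bound (Sect. 4). The lower bound hides a good action among cosets of a linear code, and it holds even if the learner sees every primitive transition. We then compare learning with and without options (Sect. 5) and revisit an example of Fruit and Lazaric (Sect. 6).

## 2 Preliminaries

**MDPs and options.** Let $M$ be a communicating MDP with $S\ge2$ states, $A$ actions, random rewards in $[0,1]$, optimal gain $\rho^*$ and diameter $D(M)$. Each state–action pair has at most $\Gamma\le S$ possible successors.

An option $o$ has an initiation set $\mathcal I_o$, a deterministic policy $\pi_o$, and termination probabilities $\beta_o(s')$ applied after every step. A set $\mathcal O$ of $O$ options has $S_{\mathcal O}$ *decision states*, those in $\bigcup_o\mathcal I_o$, and options terminate only there. The induced SMDP has optimal gain $\rho_{\mathcal O}\le\rho^*$ and diameter $D_{\mathcal O}$, measured in primitive steps. Let $L$ be the largest expected time to termination of an option run from any state, in its initiation set or not.

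**Assumption 1.** For some integers $D\le H$ and some $\varepsilon\in[0,1]$,
$$D(M)\le D,\qquad D_{\mathcal O}+L\le H,\qquad \rho^*-\rho_{\mathcal O}\le\varepsilon .$$

Write $\mathrm{sp}(f)=\sup f-\inf f$.

**Proposition 1** (Puterman, 1994; Fruit and Lazaric, 2017, App. A). *The optimality equations*
$$\rho^*+h(s)=\max_a\mathbb E_{s,a}[r+h(s')],\qquad v(s)=\max_{o:\,s\in\mathcal I_o}\mathbb E_{s,o}[r-\rho_{\mathcal O}\tau+v(s')]$$
*have solutions. In the second, $r,\tau,s'$ are the total reward, duration and final state of the option.*

Summing these equations along a fastest route between two states gives the usual bounds $\mathrm{sp}(h)\le D$ and $\mathrm{sp}(v)\le D_{\mathcal O}$. For every state and option, define
$$u(s,o)=\mathbb E_{s,o}[r-\rho_{\mathcal O}\tau+v(s')].$$
This lies in $[\min v-\rho_{\mathcal O}L,\ \max v+(1-\rho_{\mathcal O})L]$. After adding constants, we have $h\in[0,D]$ and $u,v\in[0,H]$.

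**Learning with options.** The learner knows $\mathcal O$ and the horizon $T$. It starts in a decision state and runs each chosen option to termination. Its regret after $T$ primitive steps is
$$\Delta(T)=T\rho_{\mathcal O}-\mathbb E\sum_{t=1}^Tr_t .$$

Under *step feedback* it sees every primitive transition and reward. Under *option feedback*, the model of Fruit and Lazaric, it sees only $(r,\tau,s')$ for each option. We treat both cases with the following terms.

| | Step feedback | Option feedback |
|---|---|---|
| round | one time step | one run of an option |
| configurations $x=(s,o)$ | all pairs | pairs with $s\in\mathcal I_o$ |
| source $z(x)$ | $(s,\pi_o(s))$ | $(s,o)$ |
| bound $K$ on the number of sources | $SA$ | $S_{\mathcal O}O$ |
| arrival value $w_o(s')$ | $(1-\beta_o(s'))u(s',o)+\beta_o(s')v(s')$ | $v(s')$ |

A round in configuration $x$ produces an outcome $(r,\tau,s')$ with unknown law $p_{z(x)}$. Under step feedback $\tau=1$. In both cases,
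$$u(x)=p_{z(x)}F_o,\qquad\text{where } F_o=r-\rho_{\mathcal O}\tau+w_o(s').\tag{1}$$
We write $p_zF$ and $V_z(F)$ for the mean and variance of $F$ under $p_z$. The signs $\lesssim,\gtrsim$ hide universal constants, and $\widetilde\Theta$ also hides powers of $\log(KT)$.

## 3 UCB with Option Elimination

The algorithm, UCB-OE, takes a bound $B\ge H$ as input. Put $R=2B$ and $\ell=\ln(11K^2T^2)$. Each episode has three stages.

1. Freeze the sample count $n_z$ and the empirical law $\hat p_z$ of every source. Compute a plan $(\tilde{\mathcal O},\tilde u)$ as described below.
2. At each decision, choose an available option of $\tilde{\mathcal O}$ that maximizes $\tilde u$. Continue until some source $z$ has been used $\max\{1,n_z\}$ times in this episode.
3. If an option is still running, let it terminate.

**Confidence intervals.** Let $\hat V_z$ be the empirical variance. For $\mathrm{sp}(F)\le R$ define
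$$U_z(F)=\inf_{0<\lambda\le1/(2R)}\Big\{\hat p_zF+\lambda\hat V_z(F)+\frac{2\ell}{\lambda n_z}\Big\},$$
with $U_z=+\infty$ if $n_z=0$. This is a monotone Bernstein bound in the spirit of Zhang et al. (2021).

**Value iteration with elimination.** Given $(\tilde{\mathcal O},\tilde u)$, let $\tilde v(s)$ be the maximum of $\tilde u(s,o)$ over the options of $\tilde{\mathcal O}$ available at $s$. Define $\tilde w_o$ from $\tilde u$ and $\tilde v$ as in the table.

For a trial gain $\rho$, start from $\tilde{\mathcal O}=\mathcal O$ and $\tilde u\equiv B$. While some configuration $x=(s,o)$ with $o\in\tilde{\mathcal O}$ has
$$\tilde u(x)>U_{z(x)}(r-\rho\tau+\tilde w_o)+1/T,$$
set $\tilde u(x)$ to $U_{z(x)}(r-\rho\tau+\tilde w_o)$, and delete $o$ if this value is negative. The trial fails if a decision state loses all its options. The plan is the output of the largest successful $\rho\in\{0,1/T,\dots,1\}$.

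Fix a set $\mathcal O^*$ consisting of one available maximizer of $u(s,\cdot)$ for each decision state $s$.

**Lemma 1.** *Each trial makes at most $SO(BT+1)$ updates, and the trial $\rho=0$ succeeds. If $U_z(F_o)\ge p_zF_o$ for all $z$ and all $o\in\mathcal O^*$, then every configuration $x=(s,o)$ of the plan satisfies*
$$\tilde u(x)\le U_{z(x)}(\tilde F_o)+R/T,\qquad\text{where }\tilde F_o=r-\rho_{\mathcal O}\tau+\tilde w_o(s').$$

## 4 Regret Analysis

We start with a property that MDPs with options have and general SMDPs lack. Let $o_t$ be the option in control at step $t$. Let $u_t^+=v(s_{t+1})$ if it terminates after that step, and $u_t^+=u(s_{t+1},o_t)$ otherwise. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on the past up to and including $(s_t,o_t)$.

**Lemma 2.** *For every learner and every horizon $T$,*
$$\mathbb E\sum_{t\le T}\mathrm{Var}_t\big(r_t+h(s_{t+1})\big)\le5DT+2D^2,$$
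$$\mathbb E\sum_{t\le T}\mathrm{Var}_t\big(h(s_{t+1})-u_t^+\big)\le4H\big(\varepsilon T+\Delta(T)\big)+8H^2 .$$

So a learner with small regret accumulates variance at rate $D+\varepsilon H$, although the span of $u$ may be $H$. The number of options enters our bounds through
$$d=\min\big\{\Gamma,\ 1+\log_2\max\{1,O/A\}\big\}.$$

**Theorem 1.** *Under Assumption 1, UCB-OE with step feedback satisfies*
$$\Delta(T)\lesssim\ell\sqrt{(D+\varepsilon dH)SAT}+\ell^2B\,\Gamma SA .$$
*With option feedback and holding times at most $H$, it satisfies*
$$\Delta(T)\lesssim\ell\sqrt{(D+\varepsilon H)S_{\mathcal O}OT}+\ell^2B\,S_{\mathcal O}^2O .$$

*Proof.* The complete argument is in Apps. A and B. It follows the variance-aware analyses of Zhang et al. (2021) and Zamir et al. (2026). The new step is to split $u$ into $h$ and $u-h$. The first part is common to all options and needs no union bound over them. Shaping the rewards by $h$ (Ng et al., 1999) makes $h-u$ the bias of a problem with nonnegative costs and optimal average cost at most $\varepsilon$. Only this part pays for $d$ and $H$ in the leading term.

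*The bound.* The algorithm does not know $D$ or $\varepsilon$. Under step feedback, the tuning of Zamir et al. also removes the need to know $H$. Take $B=\max\{1,\sqrt{T/(S^3A)}\}$. Either $B\ge H$ or $\Delta(T)\le T<H^2S^3A$, so
$$\Delta(T)\lesssim\ell^2\sqrt{(D+\varepsilon dH)SAT}+\ell^2H^2S^3A.$$

Our main result shows that none of the factors in the leading term can be removed.

**Theorem 2.** *Let $S\ge16$, $O\ge A\ge10$, $5\le\Gamma\le S$, $D\ge20\log_2S$, $H\ge2D$ and $T\ge1$ be integers, and let $\varepsilon\in[0,1]$. For every learner with step feedback there is an instance satisfying Assumption 1, with at most $S$ states, $A$ actions, $O$ options and $\Gamma$ successors per pair, on which*
$$\Delta(T)\gtrsim\min\Big\{T,\ \sqrt{(D+\varepsilon dH)SAT}+dHSA\Big\}.$$
*Its options last at most two steps.*

*Proof.* The complete argument is in App. C. Each of about $SA$ state–action pairs, called arms, occasionally emits a noisy bit of a hidden word of length about $d$. Each option bets on a codeword of a linear code. A wrong bet raises the risk of entering a trap, which options take about $H$ steps to leave. One arm hides a codeword, and the others hide words from a distant coset. The two cases look identical until a constant fraction of the word is known, so rejecting an arm is about as costly as learning its word.

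Routing many pairs into shared successor states resembles the reward-free lower bound of Jin et al. (2020). Hiding information in a coset comes from wiretap coding (Ozarow and Wyner, 1984).

*The bound.* With $B=H$, the leading terms of Theorems 1 and 2 agree up to the factor $\ell$. The additive terms differ by the factor $\ell^2\Gamma/d$.

## 5 Regret with and without Options

Let $\mathfrak R(T)$ be the minimax regret under step feedback, over all instances that satisfy Assumption 1 and the size limits of Theorem 2. Since $\Delta(T)\le T$, the two theorems give the following.

**Corollary 1.** *For the parameters of Theorem 2,*
$$\mathfrak R(T)=\widetilde\Theta\Big(\min\big\{T,\ \sqrt{(D+\varepsilon dH)SAT}+dHSA\big\}\Big)$$
*whenever $T\ge H^2\Gamma^2SA/D$. This holds for every $T$ if $\Gamma$ is bounded by a constant or if $O\ge A2^\Gamma$. In particular, with no limit on $O$ and $\Gamma$, for every $T$,*
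$$\mathfrak R(T)=\widetilde\Theta\Big(\min\big\{T,\ \sqrt{DSAT}+S\sqrt{\varepsilon HAT}+HS^2A\big\}\Big).$$

For large $T$, the ratio between the minimax regrets with and without options is thus $\sqrt{1+\varepsilon dH/D}$, up to logarithms.

- If $\varepsilon\le D/(dH)$, options do not increase the leading term, however large $H$ and $O$ are.
- If $\varepsilon$ is a constant, $H=2D$ and $d=S$, every algorithm suffers order $S\sqrt{DAT}$ on some instance. The linear dependence on $S$ in the bound of UCRL, which is avoidable with primitive actions, becomes necessary. By Theorem 1, this requires $\log O$ to be of order $S$, up to logarithms.

Theorem 2 also applies to learners with option feedback, since they see less. Taking $S=S_{\mathcal O}$ and $A=O$ gives the rate in the parameters of Fruit and Lazaric.

**Corollary 2.** *Let $S_{\mathcal O}\ge16$, $O\ge10$, $D\ge20\log_2S_{\mathcal O}$ and $H\ge2D$. Consider the instances satisfying Assumption 1 with at most $S_{\mathcal O}$ decision states, at most $O$ options and holding times at most $H$. For $T\ge H^2S_{\mathcal O}^3O/D$, their minimax regret under either feedback is $\widetilde\Theta\big(\sqrt{(D+\varepsilon H)S_{\mathcal O}OT}\big)$.*

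This worst-case rate improves on $\sqrt{DSAT}$ exactly when $(1+\varepsilon H/D)\,S_{\mathcal O}O\ll SA$, up to logarithms.

Finally, consider the regret against $\rho^*$, which Fruit and Lazaric bound in their Corollary 1. Take $B=H$ and option feedback. By Theorem 1 and the AM–GM inequality, for every $\alpha\in(0,1]$,
$$T\rho^*-\mathbb E\sum_{t\le T}r_t-(1+\alpha)\varepsilon T\ \lesssim\ \ell\sqrt{DS_{\mathcal O}OT}+\ell^2HS_{\mathcal O}^2O/\alpha .$$
Neither $D_{\mathcal O}$ nor the holding times multiply $\sqrt T$.

## 6 Illustrative Example

Fruit and Lazaric (2017, Sect. 6) study a grid with a target in one corner and a random restart. They consider options that move exactly $m$ cells, or up to a wall. These options preserve the gain but raise the diameter to order $m^2D$. Their sufficient condition for an improvement then fails for every $m$.

Represent these moves by one option per starting cell and direction, terminating at the end of its segment and everywhere off it. Then $L\le m$ and $\varepsilon=0$. Theorem 1 with $B=H$ gives
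$$\Delta(T)\lesssim\ell\sqrt{DSAT}+\ell^2HS^2A,$$
so $m$ appears only in the additive term.

**Discussion.** A large induced diameter means that some mistakes take long to repair. If the best policy over options must risk such mistakes regularly, it loses gain, and the learner has to estimate the risks precisely. This produces the term $\sqrt{\varepsilon dHSAT}$. If no gain is lost, the learner only has to identify the mistakes and stop making them, which has an additive cost.

## 7 Conclusions

We characterized the worst-case regret of learning with options through the quantity $D+\varepsilon dH$. The characterization leaves logarithmic factors open. For short horizons it also leaves a factor $\Gamma/d$ in the additive term, a gap that is already present without options in the bounds of Zamir et al. (2026). Our lower bounds are worst cases over option sets with given parameters, and particular sets may be easier.

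## A Variance along a Trajectory (proof of Lemma 2)

**Lemma 3.** *Let $\xi_t,\zeta_t\in[0,b]$ for $t\le T$, with $\xi_t$ determined by the past at time $t$. Suppose that $\zeta_t\le\xi_{t+1}$ outside a random set of at most $m$ indices, which contains $T$. Then*
$$\mathbb E\sum_t\mathrm{Var}_t(\zeta_t)\le mb^2+2b\,\mathbb E\sum_t(\xi_t-\mathbb E_t\zeta_t)_+ .$$

*Proof.* We have $\mathrm{Var}_t(\zeta_t)=\mathbb E_t[\zeta_t^2-\xi_t^2]+\xi_t^2-(\mathbb E_t\zeta_t)^2$. Telescoping gives $\sum_t(\zeta_t^2-\xi_t^2)\le mb^2$. Also, $\xi_t^2-(\mathbb E_t\zeta_t)^2\le2b(\xi_t-\mathbb E_t\zeta_t)_+$. ∎

*Proof of Lemma 2.* Let $\phi_t=\rho^*+h(s_t)-\mathbb E_t[r_t+h(s_{t+1})]$. By Proposition 1, $\phi_t\ge0$. Telescoping gives
$$\mathbb E\sum_t\phi_t\le T\rho^*-\mathbb E\sum_tr_t+D\le\varepsilon T+\Delta(T)+D.\tag{2}$$

First take $\xi_t=D-h(s_t)$ and $\zeta_t=D-h(s_{t+1})$. Then $\xi_t-\mathbb E_t\zeta_t=\rho^*-\mathbb E_tr_t-\phi_t\le1$. Lemma 3 with $m=1$ bounds the total variance of $h(s_{t+1})$ by $D^2+2DT$. The first claim follows from $\mathrm{Var}(r+h)\le\frac12+2\mathrm{Var}(h)$.

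Next let $u_t=u(s_t,o_t)$. Since $v$ is the maximum of $u$ over available options, $u_{t+1}\le u_t^+$. Conditioning on the first step of the option gives
$$\rho_{\mathcal O}+u_t=\mathbb E_t[r_t+u_t^+].\tag{3}$$
Take $\xi_t=H+h(s_t)-u_t$ and $\zeta_t=H+h(s_{t+1})-u_t^+$. Both lie in $[0,2H]$, and $\zeta_t\le\xi_{t+1}$. By (3),
$$\xi_t-\mathbb E_t\zeta_t=\phi_t-(\rho^*-\rho_{\mathcal O})\le\phi_t .$$
Lemma 3 and (2) give the bound $4H^2+4H(\varepsilon T+\Delta(T)+D)$, and $D\le H$. ∎

## B Analysis of UCB-OE (proof of Theorem 1)

Under option feedback, read $d=1$ and $\Gamma=S_{\mathcal O}$ throughout this appendix. Both claims then become
$$\Delta(T)\lesssim\ell\sqrt{(D+\varepsilon dH)KT}+\ell^2B\Gamma K.$$

### B.1 Proof of Lemma 1

Since $0\le r\le\tau\le B$, every function $r-\rho\tau+\tilde w_o$ with $\rho\in[0,1]$ has span at most $R$, and so does $F_o$.

On the convex set of functions of span at most $R$, the derivative of $\hat pF+\lambda\hat V(F)$ with respect to $F(y)$ is $\hat p(y)\big(1+2\lambda(F(y)-\hat pF)\big)\ge0$. So $U_z$ is monotone there. It also commutes with adding a constant.

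Each update lowers an entry by more than $1/T$, which bounds the number of updates. For $\rho=0$ no update occurs, because $U_z(r+B)\ge B$.

Now let $\rho\le\rho_{\mathcal O}$. We claim that, throughout the trial, $\mathcal O^*\subseteq\tilde{\mathcal O}$ and $\tilde u\ge u$ on the configurations of $\mathcal O^*$. This holds initially. While it holds, $\tilde v\ge v$, and hence $\tilde w_o\ge w_o$ for $o\in\mathcal O^*$. By monotonicity, the hypothesis and (1), any updated entry of such an option is at least
$$U_{z(x)}(F_o)\ge p_{z(x)}F_o=u(x)\ge0 .$$
This proves the claim, so the trial succeeds.

The gain $\tilde\rho$ of the plan is therefore at least $\rho_{\mathcal O}-1/T$. Hence $r-\tilde\rho\tau+\tilde w_o\le\tilde F_o+B/T$. The stopping condition and monotonicity complete the proof, since $B+1\le R$. ∎

### B.2 Splitting into Episodes

Index the rounds by $i=1,\dots,T$, with configurations $x_i$, options $o_i$ and sources $z_i$. Conditioning at the start of round $i$ is written $\mathbb E_i$. Call a round *active* if it starts by time $T$ and belongs to stage 2. All sums over $i$ run over active rounds, and tildes refer to the current plan.

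Each source can end stage 2 at most $1+\log_2T$ times, so there are at most $K\ell$ episodes. Let $n_i=\max\{1,n_{z_i}\}$, using the frozen count. If an active round $i$ is the $j$-th use of its source overall, then $j\le2n_i$. Therefore
$$\sum_i1/n_i\le2K(1+\ln T)\le2K\ell.\tag{4}$$

Define
$$e_i=\big(\tilde u(x_i)-p_{z_i}\tilde F_{o_i}\big)_+\le R,\qquad\mathcal E=\mathbb E\sum_ie_i .$$
Let $s_i'$ be the state reached in round $i$. Put $\tilde u_i^+=\tilde v(s_i')$ if the option ends with this round, and $\tilde u_i^+=\tilde u(s_i',o_i)$ otherwise. Define $u_i^+$ likewise from $u$ and $v$.

Given the outcome of the round, $\tilde u_i^+$ has mean $\tilde w_{o_i}(s_i')$. Thus
$$\mathbb E_i[\rho_{\mathcal O}\tau_i-r_i]\le e_i+\mathbb E_i\tilde u_i^+-\tilde u(x_i).$$
The learner is greedy, so $\tilde u_i^+=\tilde u(x_{i+1})$ except at the last active round of an episode. Hence $\sum_i(\tilde u_i^+-\tilde u(x_i))\le BK\ell$.

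Under step feedback, each stage 3 lasts at most $L\le B$ steps in conditional expectation. Under option feedback, stage 3 is empty and the last option overruns $T$ by at most $B$ steps. In both cases,
$$\Delta(T)\le\mathcal E+2BK\ell.\tag{5}$$

### B.3 Concentration

Write $\tilde F_o=G-g_o+f_o$, where $f_o=\tilde w_o-w_o$ and

- under step feedback, $G=r-\rho_{\mathcal O}+h(s')$ and $g_o=h-w_o$;
- under option feedback, $G=r-\rho_{\mathcal O}\tau+v(s')$ and $g_o=0$.

All three functions have span at most $R$. Only $f_o$ depends on the data.

For a fixed function $\psi$ and $n$ i.i.d. samples, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
$$|(\hat p-p)\psi|\le\sqrt{2\ell V(\psi)/n}+\mathrm{sp}(\psi)\,\ell/n.\tag{6}$$
Theorem 1 of Audibert et al. (2009) gives, with probability at least $1-3e^{-\ell}$,
$$|(\hat p-p)\psi|\le\sqrt{2\ell\hat V(\psi)/n}+3\,\mathrm{sp}(\psi)\,\ell/n.\tag{7}$$

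Draw the outcomes of each source in advance. Let $\mathcal G$ be the event that the following hold for every source and every $1\le n\le T$:

- (7) for each $F_o$ with $o\in\mathcal O^*$;
- (6) for $G$, for $(G-pG)^2$, and for the indicator of each possible next state;
- under step feedback, (6) for every $g_o$, with $\ell+\ln O$ in place of $\ell$.

Since $|\mathcal O^*|\le K$ and $\Gamma\le K$, the event fails with probability at most $KT(5K+6)e^{-\ell}\le1/T$. For the rest of this subsection we work on $\mathcal G$.

For $\lambda\le1/(2R)$, the right side of (7) is at most $\lambda\hat V+2\ell/(\lambda n)$. So the hypothesis of Lemma 1 holds.

Let $\psi$ be any function of the next state with span at most $R$. Expand $(\hat p-p)(\psi-p\psi)$ over the at most $\Gamma$ successors. Then (6) and Cauchy–Schwarz give
$$|(\hat p-p)\psi|\le\sqrt{2\Gamma\ell V(\psi)/n}+R\Gamma\ell/n.\tag{8}$$
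From (6) we also get $\hat p(s')\le2p(s')+2\ell/n$, so
$$\hat V(\psi)\le\hat p(\psi-p\psi)^2\le2V(\psi)+2R^2\Gamma\ell/n.\tag{9}$$
Inequality (9) holds for $G$ too, by (6) applied to $(G-pG)^2$, whose variance is at most $R^2V(G)$.

Under step feedback,
$$|(\hat p-p)g_o|\le2\sqrt{d\ell V(g_o)/n}+2R\Gamma\ell/n.\tag{10}$$
If $d=\Gamma$, this follows from (8). Otherwise it follows from the third part of $\mathcal G$, because $\ell+\ln O\le\ell+\ln A+d-1\le2d\ell$.

Optimizing over $\lambda$ gives $U(F)\le\hat pF+2\sqrt{2\ell\hat V(F)/n}+8R\ell/n$. Apply this to $\tilde F_o$. Bound its empirical variance by $3(\hat V(G)+\hat V(g_o)+\hat V(f_o))$ and then by (9). Bound the deviations of $G$, $g_o$ and $f_o$ by (6), (10) and (8) respectively. With Lemma 1, we obtain
$$e_i\lesssim\sqrt{\frac{\ell\,\big(V_{z_i}(G)+dV_{z_i}(g_{o_i})+\Gamma V_{z_i}(f_{o_i})\big)}{n_i}}+\frac{B\Gamma\ell}{n_i}+\frac BT.\tag{11}$$
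If the frozen count is zero, (11) holds because $e_i\le R$.

### B.4 Computing the Final Bound

Let $\mathcal V_G,\mathcal V_g,\mathcal V_f$ be the expected sums, over active rounds, of the three variances in (11). The failure of $\mathcal G$ adds at most $R$ to $\mathcal E$. By (4), (11) and Cauchy–Schwarz,
$$\mathcal E\lesssim\ell\sqrt{K(\mathcal V_G+d\mathcal V_g+\Gamma\mathcal V_f)}+\ell^2B\Gamma K.\tag{12}$$

*The term $\mathcal V_f$.* On active rounds put $\xi_i=B+\tilde u(x_i)-u(x_i)$ and $\zeta_i=B+\tilde u_i^+-u_i^+$. On other rounds set both to zero. They lie in $[0,2B]$.

Since $u(x_{i+1})\le u_i^+$, we have $\zeta_i\le\xi_{i+1}$ except at the last active round of an episode and at $i=T$. By (1), on active rounds,
$$\xi_i-\mathbb E_i\zeta_i=\tilde u(x_i)-p_{z_i}\tilde F_{o_i}\le e_i .$$
Moreover $B+f_{o_i}(s_i')$ is a conditional mean of $\zeta_i$, so $V_{z_i}(f_{o_i})\le\mathrm{Var}_i(\zeta_i)$. Lemma 3 gives
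$$\mathcal V_f\le8B^2K\ell+4B\mathcal E.\tag{13}$$

*The terms $\mathcal V_G$ and $\mathcal V_g$.* We claim that
$$\mathcal V_G+d\mathcal V_g\lesssim DT+dH\big(\varepsilon T+\Delta(T)_++H\big).\tag{14}$$
Under step feedback this follows from Lemma 2, because $g_{o_t}(s_{t+1})$ is a conditional mean of $h(s_{t+1})-u_t^+$.

Under option feedback, continue the run arbitrarily until time $T+H$, so that $\Delta(T+H)\le\Delta(T)+H$. In round $i$, the variable $G-u(x_i)$ is the sum of $r_t-\rho_{\mathcal O}+u_t^+-u_t$ over the steps $t$ of the round. By (3) these are martingale differences, and their number is a bounded stopping time. Hence
$$\mathcal V_G\le\mathbb E\sum_{t\le T+H}\mathrm{Var}_t(r_t+u_t^+).$$
This is at most twice the sum of the two bounds of Lemma 2 at horizon $T+H$, which proves (14).

Insert (5), (13) and (14) into (12), and use $d\le\Gamma$ and $H\le B$:
$$\mathcal E\lesssim\ell\sqrt{(D+\varepsilon dH)KT}+\ell\sqrt{B\Gamma K\,\mathcal E}+\ell^2B\Gamma K .$$
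The AM–GM inequality absorbs the middle term, and (5) completes the proof. ∎

## C The Lower Bound (Theorem 2)

### C.1 Hiding a Word in a Coset

**Lemma 4.** *For every even $k\ge2$ there are a linear code $C\subseteq\mathbb F_2^k$ with $|C|\le2^{k/2}$ and a coset $C'$ of $C$ such that:*

1. *every word of $C$ is at Hamming distance more than $k/10$ from every word of $C'$;*
2. *a uniform word of $C$, or of $C'$, is uniform on any set of at most $k/10$ coordinates.*

*Proof.* This is the Gilbert–Varshamov argument. The binary entropy of $1/10$ is below $1/2$, so a ball of radius $k/10$ has fewer than $2^{k/2}$ points.

A uniform $(k/2)\times k$ binary matrix annihilates a given nonzero vector with probability $2^{-k/2}$. Hence some such matrix annihilates no nonzero vector of weight at most $k/10$. Any set of at most $k/10$ of its columns is then linearly independent. This gives property 2 for its row space $C$ and for all cosets of $C$.

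The balls of radius $k/10$ around $C$ cover fewer than $2^k$ points. The coset of an uncovered point has property 1. ∎

Let $q\ge0$ and $\eta>0$ satisfy $2q+\eta\le1$. For $\theta\in\mathbb F_2^k$, let $Q_\theta$ give each *signal* $(i,\sigma)\in\{1,\dots,k\}\times\{0,1\}$ the probability
$$\big(q+\eta\,\mathbf 1\{\sigma\ne\theta_i\}\big)/k .$$
The remaining mass $1-2q-\eta$ goes to a blank outcome.

**Lemma 5.** *Draw $\theta$ uniformly from $C$, or from $C'$, and then draw $n$ independent samples from $Q_\theta$. The two resulting laws of the samples have total variation distance at most*
$$10\sqrt{\frac{n\eta^2}{k(2q+\eta)}}.$$

*Proof.* Which samples are blank, and which index each signal has, is independent of $\theta$. Condition on this information. Let $n_i$ be the number of signals with index $i$; its unconditional mean is $n(2q+\eta)/k$.

The bits of these signals are independent. Each differs from $\theta_i$ with probability $(1+\kappa)/2$, where $\kappa=\eta/(2q+\eta)$. Their joint laws for $\theta_i=0$ and $\theta_i=1$ have Hellinger affinity $(1-\kappa^2)^{n_i/2}$. The total variation distance $t_i$ between these two laws therefore satisfies
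$$t_i\le\sqrt{1-(1-\kappa^2)^{n_i}}\le\kappa\sqrt{n_i}.$$

Each of the two laws is a mixture of a common law, with weight $1-t_i$, and a law depending on $\theta_i$, with weight $t_i$. Let $I$ be the set of indices that use the second component. Then $I$ is independent of $\theta$, and the samples depend on $\theta$ only through its coordinates in $I$.

If $|I|\le k/10$, Lemma 4 shows that the samples have the same conditional law for $C$ and $C'$. By the inequalities of Markov and Jensen, the distance is at most
$$\mathbb P(|I|>k/10)\le\frac{10}k\sum_i\kappa\sqrt{\mathbb En_i}=10\sqrt{\frac{n\eta^2}{k(2q+\eta)}}.\qquad∎$$

### C.2 The Family of Instances

Set
$$m=\lfloor\log_2S\rfloor-2,\quad A'=\lfloor A/2\rfloor,\quad J=2^m(A'-1),\quad k=2\max\{1,\lfloor d/8\rfloor\},\quad\Lambda=H/2 .$$
The hypotheses give
$$m\ge2,\qquad J\ge\max\{16,SA/32\},\qquad d/8\le k\le2d,\qquad2k\le\min\{S/2,\Gamma-1\},\qquad\Lambda\ge20m.$$
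Set also
$$x=\frac{16T}{mJ},\qquad\gamma=\frac k{160^2x},\qquad q=\frac{\varepsilon m}{8\Lambda},\qquad\eta=\min\Big\{\frac m{8\Lambda},\ \max\{\gamma,\sqrt{q\gamma}\}\Big\}.$$
Then $2q+\eta\le1$. Since $\eta\le\gamma$ or $\eta^2\le q\gamma$, we have $\eta^2/(2q+\eta)\le\gamma$. So for $n\le x$, the distance in Lemma 5 is at most $1/16$.

**States.** There are a complete binary tree of depth $m$, the $2k$ signals, and a trap. This makes at most $S$ states. The reward is $0$ in the trap and $1$ elsewhere. The learner starts in the trap.

**Actions.** The *ordinary* actions $1,\dots,A'$ act as follows.

- At an internal node, action 1 leads to the left child and the others lead to the right child.
- At a leaf, action $A'$ leads to the trap. The other $J$ leaf–action pairs are the *arms*. Arm $j$ has a word $\theta^j$ and draws the next state from $Q_{\theta^j}$, where blank means the root.
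- At a signal, action 1 leads to the trap and the others lead to the root.
- In the trap, each action leads to the root with probability $1/\Lambda$ and otherwise stays.

There are two further actions. Number the states $0,\dots,S'-1$. These actions send $s$ to $2s$ and to $2s+1$ modulo $S'$, so $D(M)\le\lceil\log_2S\rceil\le D$. In total there are $A'+2\le A$ actions, and each pair has at most $2k+1\le\Gamma$ successors.

**Options.** There is one option $(a,c)$ for each ordinary action $a$ and each $c\in C$. It may start in any non-signal state, and it terminates on arrival in any such state. It plays $a$ in non-signal states. At a signal $(i,\sigma)$ it plays action 1 if $\sigma=c_i$, and action 2 otherwise.

Options last at most two steps, and their number is at most $(A/2)2^d\le O$. A route through the trap shows that $D_{\mathcal O}\le\Lambda+2m+2$, so $D_{\mathcal O}+L\le H$. An option that plays arm $j$ with codeword $c$ ends in the trap with probability
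$$q+\eta\,\mathrm{dist}(c,\theta^j)/k.\tag{15}$$

**Priors.** The words are drawn independently. Under $\mathbb P_j$, the word $\theta^j$ is uniform on $C$ and all others are uniform on $C'$. Under the reference law $\mathbb P_0$, all words are uniform on $C'$.

**Gain.** Primitive actions can avoid the trap, so $\rho^*=1$. Fix an instance in the support of $\mathbb P_j$, and repeatedly play arm $j$ with $c=\theta^j$. A cycle from the root spends on average $\mu=m+1+2q+\eta$ steps outside the trap and $q\Lambda$ steps inside it. Hence
$$\rho_{\mathcal O}\ge\rho:=\frac\mu{\mu+q\Lambda}\ge1-\frac\varepsilon8 ,$$
and Assumption 1 holds.

### C.3 From Regret to Visit Counts

Keep this instance fixed. Among the first $T$ steps, let $Y$ count those taken in the trap, $N$ those taken at leaves, and $N_j$ those that play arm $j$. The total reward is $T-Y$, so
$$\Delta(T)\ge\rho\,\mathbb EY-(1-\rho)\,\mathbb E[T-Y]\ge\mathbb EY-T/8.\tag{16}$$

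Let $\iota$ indicate that $s_T$ is an internal node. Each leaf step is preceded by $m$ steps at internal nodes, and it leads to a signal with probability at most $2q+\eta$. Therefore
$$\mathbb E[T-Y]\le\mu\,\mathbb EN+m\,\mathbb E\iota.\tag{17}$$
On every trajectory, we also have $N\le T/m$ and $T-Y\le(m+2)N+m$.

Call a leaf step *fatal* if the option started there ends in the trap. Since the learner starts in the trap, each fatal step is preceded by its own exit from the trap. If $\iota=1$, there is one further exit. The expected number of exits in the first $T$ steps is $\mathbb EY/\Lambda$.

By (15) and Lemma 4, a step on arm $j$ is fatal with probability at least $q$. Any other leaf step is fatal with probability at least $q+\eta/10$. Thus
$$\mathbb EY/\Lambda\ge q\,\mathbb EN+\frac\eta{10}\,\mathbb E[N-N_j]+\mathbb E\iota.\tag{18}$$

Insert (17) and (18) into the first inequality of (16). The terms in $\mathbb EN$ cancel, because $\rho q\Lambda=(1-\rho)\mu$. The coefficient of $\mathbb E\iota$ is $\rho\Lambda-(1-\rho)m\ge0$. Since $\rho\ge7/8$,
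$$\Delta(T)\ge\frac7{80}\,\Lambda\eta\,\mathbb E[N-N_j].\tag{19}$$

### C.4 Computing the Final Bound

Choose $j$ uniformly and draw the instance from $\mathbb P_j$. Write $\bar{\mathbb E}$ for the resulting expectation and $\bar\Delta$ for the average regret. Suppose that $\bar\Delta<T/8$.

By (16), $\bar{\mathbb E}Y\le T/4$. This forces $T\ge4m$. Otherwise the learner would leave the trap with probability at most $T/\Lambda\le1/5$, giving $\bar{\mathbb E}Y\ge4T/5$. Hence
$$\bar{\mathbb E}N\ge\frac{3T/4-m}{m+2}\ge\frac T{4m}.$$

Draw the outcomes of each arm in advance, and let $Z_j=\min\{1,N_j/x\}$. Since both $x$ and $N_j$ are at most $T/m$, we have $N_j\le(T/m)Z_j$.

The variable $Z_j$ is determined by the first $\lfloor x\rfloor$ outcomes of arm $j$, together with the other arms' outcomes, the trap's coins and the learner's random seed. The latter are independent of arm $j$ and have the same law under $\mathbb P_0$ and $\mathbb P_j$. Lemma 5 therefore gives
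$$\mathbb E_{\mathbb P_j}Z_j\le\mathbb E_{\mathbb P_0}N_j/x+1/16 .$$
Averaging over $j$ and using $\sum_jN_j\le T/m$, we get
$$\bar{\mathbb E}N_j\le\frac Tm\Big(\frac T{mJx}+\frac1{16}\Big)=\frac T{8m}.$$

Now (19) gives $\bar\Delta\ge\Lambda\eta T/(100m)$. The same bound holds when $\bar\Delta\ge T/8$, because $\Lambda\eta/m\le1/8$. Substituting the value of $\eta$,
$$\bar\Delta\ge\frac1{100}\min\Big\{\frac T8,\ \max\Big\{\frac{\Lambda kJ}{640^2},\ \frac{\sqrt{\varepsilon\Lambda kJT/8}}{640}\Big\}\Big\}.$$
As $\Lambda kJ\ge dHSA/512$, some instance of the family has
$$\Delta(T)\gtrsim\min\big\{T,\ \sqrt{\varepsilon dHSAT}+dHSA\big\}.\tag{20}$$

If $T<DSA$, the right side of (20) is $T$, and the theorem follows.

For $T\ge DSA$ we also use Theorem 5 of Jaksch et al. (2010). It states that, for $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every learner has expected regret at least $0.015\sqrt{DSAT}$ on some MDP with at most $S$ states, $A$ actions and diameter $D$. Each pair in their construction has at most two successors. Take its actions as one-step options. Then no gain is lost and $D_{\mathcal O}+L\le D+1\le H$, so this instance meets the conditions of Theorem 2. The larger of this bound and (20) proves the theorem. ∎
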